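\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\vol}{vol}

\title{\bfseries A Short Proof of the Communication Lower Bound\\ for Distributed Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suppose that $N$ machines each hold a quadratic function on $[0,1]^d$, and that a coordinator must minimise the sum of these functions up to additive error $\varepsilon$. The main theorem of Alistarh and Korhonen (NeurIPS 2021) states that this takes $\Omega(Nd\log(\beta d/N\varepsilon))$ bits of communication, even with randomisation, where $\beta$ is the leading coefficient of the sum and $\beta d/N^2\varepsilon=\Omega(1)$. We give a self-contained proof of about one page. It takes two random inputs with the same transcript, rotates their difference by a Hadamard matrix, and evaluates a Gaussian integral. No point packing, two-party simulation or earlier communication lower bound is needed. The same proof works under the weaker condition $\beta d/N\varepsilon=\Omega(1)$, and in the broadcast model.
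\end{abstract}

\section{Introduction}

When the data of an optimisation problem is spread over many machines, a basic measure of cost is the number of bits they exchange. In the usual formulation, each of $N$ nodes holds a function $f_i\colon[0,1]^d\to\Reals$, and a coordinator has to find $z\in[0,1]^d$ with
\begin{equation}\label{eq:main}
\sum_{i=1}^N f_i(z)\le \inf_{x\in[0,1]^d}\sum_{i=1}^N f_i(x)+\varepsilon .
\end{equation}
The problem is already hard for the quadratics $f_i(x)=\beta_0\norm{x-x_i}^2$ with $x_i\in[0,1]^d$ and $\beta_0>0$. Throughout, $\beta=\beta_0N$, norms are Euclidean, and logarithms are to base two.

Tsitsiklis and Luo~\cite{TL} obtained a lower bound for two nodes by counting the different answers that the output node must be able to give. This does not explain why the cost should grow linearly with $N$ when just one party needs the answer. That case is the subject of the main theorem of Alistarh and Korhonen~\cite{AK}: if $\beta d/N^2\varepsilon=\Omega(1)$, then every protocol with error probability $1/3$ communicates
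\[
\Omega\Bigl(Nd\log\frac{\beta d}{N\varepsilon}\Bigr)\text{ bits.}
\]
Their proof builds a finite mean estimation problem from a packing and a net of the cube. It then turns an $N$-party protocol into a two-party one by the symmetrisation method of Phillips, Verbin and Zhang~\cite{PVZ}, and applies a lower bound from~\cite{PVZ} on the expected cost of transmitting a string.

\subsection{Contribution}

We prove the theorem directly. For quadratic inputs, solving \eqref{eq:main} means approximating $x_1+\dots+x_N$. So if $X$ and $Y$ are random inputs with the same transcript, then $\sum_i(X_i-Y_i)$ is short with constant probability. Exchanging $X_i$ and $Y_i$ does not change the transcript, so the same is true of \emph{every signed sum}
\[
\pm(X_1-Y_1)\pm\dots\pm(X_N-Y_N).
\]
Taking mutually orthogonal sign patterns shows that $X-Y$ is small in a constant fraction of its $Nd$ dimensions. Its probability density must therefore be large somewhere. But this density is at most the number of transcripts.

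Apart from the fact that transcripts correspond to product sets, the tools are Sylvester's Hadamard matrices, the Gaussian integral and Jensen's inequality.

\subsection{Discussion}\label{sec:discussion}

\paragraph{Implications.}
The proof also supplies one range of the theorem that the original calculation does not reach. The packing in the arXiv version of~\cite{AK} has separation $3N(\varepsilon/\beta)^{1/2}$, so the logarithm of its size is $\Theta(d\log(\beta d/N^2\varepsilon))$, with $N^2$ in place of the stated $N$. This makes no difference when $\beta d/\varepsilon\ge N^{2+\Omega(1)}$. When $\beta d/\varepsilon=\Theta(N^2)$, however, that packing gives $\Omega(Nd)$, while the theorem asserts $\Omega(Nd\log N)$. We obtain the bound as stated.

\paragraph{Extensions.}
We only need $\beta d/N\varepsilon$ to be large. The proof also applies unchanged to the broadcast model, in which a message is paid for once and seen by everybody; the complexity in this model was left open in~\cite{AK}. For the quadratics above and large $\beta d/N\varepsilon$, the bound is tight in both models (Appendix~\ref{app:upper}).

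\paragraph{Limitations.}
As in~\cite{AK}, the $\Omega(1)$ in the hypothesis stands for a sufficiently large constant. Some such condition is necessary, since for $\beta d/\varepsilon\le4$ the centre of the cube is always a correct answer. We have not optimised our constants. Appendix~\ref{app:small} checks that their size loses no case covered by~\cite{AK}.

\section{Related work}

\begin{table}[t]
\centering\small
\caption{Lower bounds for \eqref{eq:main} with quadratic inputs. MP is message passing and BC is broadcast. For the third row, see also Section~\ref{sec:discussion}.}\label{tab:bounds}
\medskip
\begin{tabular}{lllll}
\toprule
Bound & Output & Model & Protocols & Reference\\
\midrule
$\Omega(d\log(\beta d/\varepsilon))$ & all nodes & two nodes & deterministic & \cite{TL}\\
$\Omega(Nd\log(\beta d/\varepsilon))$ & all nodes & MP & randomised & \cite{Davies}\\
$\Omega(Nd\log(\beta d/N\varepsilon))$ if $\beta d/\varepsilon=\Omega(N^2)$ & one node & MP & randomised & \cite{AK}\\
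$\Omega(Nd\log(\beta d/N\varepsilon))$ if $\beta d/\varepsilon=\Omega(N)$ & one node & MP, BC & randomised & Section~\ref{sec:lb}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Optimisation lower bounds.}
Table~\ref{tab:bounds} lists the closest results. Volume arguments for this problem go back to Tsitsiklis and Luo~\cite{TL}, and Davies et al.~\cite{Davies} use one when every node must produce the answer. Vempala, Wang and Woodruff~\cite{VWW} and Ghadiri et al.~\cite{Ghadiri} prove multi-party bounds for regression and linear programming. We know of no earlier alternative proof of the theorem of~\cite{AK}.

\paragraph{Lower bounds for approximate sums.}
Independent inputs remain independent when conditioned on a transcript. Woodruff and Zhang~\cite{WZ} combine this fact with anti-concentration to prove an $\Omega(N)$ bound for approximating a sum of $N$ bits, and our argument follows the same general plan. For real vectors one could appeal to small-ball inequalities for sums with bounded densities, such as that of Ju\v{s}kevi\v{c}ius and Lee~\cite{JL}. The rotation makes these unnecessary.

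\paragraph{Entropy inequalities.}
The Hadamard rotation is a known device. Hao and Jog~\cite{HJ} bounded the entropy of the coordinate sum of a random vector whose law is invariant under sign changes. Madiman, Nayar and Tkocz~\cite[Section~3]{MNT}, extending a folklore argument for two variables, showed that this inequality follows at once from a Hadamard rotation whenever one exists. The second half of the proof of Lemma~\ref{lem:count} is a version of their argument with an explicit test function in place of entropy. Our contribution is to apply it to the difference of two inputs with a common transcript.

\section{Preliminaries and background}\label{sec:prelim}

\paragraph{Coordinator model.}
We use the model of~\cite{AK}. The coordinator has no input. In each round it either announces the output, or sends a message to a node of its choice and receives a reply. Messages are non-empty binary strings. Each action may depend arbitrarily on the acting party's input, its random bits and the messages it has seen. The random bits may be private or shared. The \emph{communication complexity} $C$ is the largest total length of the messages in any run.

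\paragraph{Rectangles.}
A \emph{rectangle} is a product set $A_1\times\dots\times A_N$ with one factor per node. We recall a textbook fact~\cite{KN}: once the random bits are fixed, a protocol partitions the inputs into at most $4^C$ rectangles, on each of which the output is constant.

Indeed, group the inputs by their \emph{transcript}, the list of all messages. The transcript determines every action of the coordinator, including the output. An input produces a given transcript exactly when each node would give the listed replies to the listed messages, and this is a separate condition on each node's input. Finally, there are $2^\ell\cdot2^{\ell-1}$ lists of total length $\ell\ge1$, and so at most $4^C$ lists of total length at most $C$. The same reasoning holds for broadcast protocols, where the messages so far determine the next speaker. We use nothing else about the model.

\paragraph{Quadratic functions.}
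If $\bar x$ is the mean of $x_1,\dots,x_N$, then $\sum_i f_i(z)=\sum_i f_i(\bar x)+\beta\norm{z-\bar x}^2$. Hence $z\in[0,1]^d$ satisfies \eqref{eq:main} exactly when
\begin{equation}\label{eq:mean}
\norm{z-\bar x}\le\rho,\qquad\text{where }\rho=(\varepsilon/\beta)^{1/2}.
\end{equation}

\paragraph{Hadamard matrices.}
For every power of two $n$ there is an $n\times n$ matrix with entries $\pm1$ and orthogonal rows. It is obtained from the matrix $(1)$ by repeatedly replacing $H$ with $\bigl(\begin{smallmatrix}H&H\\H&-H\end{smallmatrix}\bigr)$.

\section{Main lower bound}\label{sec:lb}

We prove the theorem of Alistarh and Korhonen in the following explicit form.

\begin{theorem}\label{thm:main}
Suppose that a protocol solves \eqref{eq:main} with probability at least $2/3$ whenever $f_i(x)=\beta_0\norm{x-x_i}^2$ with $x_1,\dots,x_N\in[0,1]^d$. Then, with $\beta=\beta_0N$, its communication complexity satisfies
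\[
C\ge\frac{Nd}{24}\Bigl(\log\frac{\beta d}{N\varepsilon}-66\Bigr).
\]
Thus $C=\Omega(Nd\log(\beta d/N\varepsilon))$ once $\beta d/N\varepsilon$ exceeds an absolute constant, and in particular when $\beta d/N^2\varepsilon=\Omega(1)$.
\end{theorem}

Let $n$ be the power of two with $N/2<n\le N$. We vary only the first $n$ inputs, so our input space is the cube $Q=([0,1]^d)^n$, of volume one.

\begin{definition}
Consider a partition of $Q$ into finitely many measurable rectangles, each rectangle $R$ having a label $s_R\in\Reals^d$. A point $(x_1,\dots,x_n)\in R$ is \emph{good} if $\norm{x_1+\dots+x_n-s_R}\le r$. The partition is \emph{$r$-accurate} if the good points have total volume at least $2/3$.
\end{definition}

We first read off such a partition from the protocol.

\begin{lemma}\label{lem:partition}
A protocol as in Theorem~\ref{thm:main} gives a $2N\rho$-accurate partition with at most $4^C$ rectangles.
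\end{lemma}

\begin{proof}
Given $x\in Q$, round each $x_i$ down to a fixed finite grid, fine enough that $x_i$ moves by at most~$\rho$. (This only serves to make all sets measurable.) Run the protocol on the rounded points, giving the point $0$ to the other $N-n$ nodes. By \eqref{eq:mean}, a correct output $z$ satisfies $\norm{x_1+\dots+x_n-Nz}\le2N\rho$. By averaging, we can fix the random bits so that the output is correct on a subset of $Q$ of volume at least $2/3$. Now partition $Q$ by transcript, and label each rectangle with $N$ times its output.
\end{proof}

It remains to show that an accurate partition has many parts.

\begin{lemma}\label{lem:count}
If an $r$-accurate partition has $L$ rectangles, then $L\ge e^{-7nd}\,\eta^{-nd/3}$, where $\eta=2r/\sqrt{nd}$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Pick a rectangle $R$ with probability $\vol(R)$, pick $X$ and $Y$ independently and uniformly from $R$, and put $V=X-Y$. Given $R$ and $Y$, the density of $V$ is at most $1/\vol(R)$. Averaging over $R$ and $Y$, the density of $V$ on $\Reals^{nd}$ is at most $L$.

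\smallskip
\emph{Exchange.}
Each of $X$ and $Y$ is uniform on $Q$, so with probability at least $1/3$ both are good. They share a label, so in that case $\norm{V_1+\dots+V_n}\le2r$. Since $R$ is a product set, exchanging $X_i$ with $Y_i$ preserves the law of $(X,Y)$, and it replaces $V_i$ with $-V_i$. Therefore
\begin{equation}\label{eq:signs}
\Pr\bigl[\,\norm{h_1V_1+\dots+h_nV_n}\le2r\,\bigr]\ge1/3\qquad\text{for every }h\in\{-1,1\}^n.
\end{equation}

\emph{Rotate.}
Let $H$ be an $n\times n$ Hadamard matrix, and define $W=(W_1,\dots,W_n)$ by
\[
W_k=\frac1{\sqrt n}\sum_{i=1}^nH_{ki}V_i\in\Reals^d .
\]
The map $V\mapsto W$ is orthogonal, so $W$ also has density at most $L$, and $\sum_k\norm{W_k}^2=\norm{V}^2\le nd$. Call $W_k$ \emph{short} if $\norm{W_k}\le2r/\sqrt n=\eta\sqrt d$, and let $K$ be the number of short $W_k$. Applying \eqref{eq:signs} to each row of $H$ gives $\E[K]\ge n/3$.

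\smallskip
\emph{Integrate.}
On $\Reals^d$, consider the sum of a narrow and a wide Gaussian density,
\[
\varphi(w)=\eta^{-d}e^{-\pi\norm{w}^2/\eta^2}+e^{-\pi\norm{w}^2},\qquad\int_{\Reals^d}\varphi=2 .
\]
For short $W_k$, the first term gives $\varphi(W_k)\ge\eta^{-d}e^{-\pi d}$. For the others we use the second term, together with $\sum_k\norm{W_k}^2\le nd$. Multiplying, $\prod_k\varphi(W_k)\ge e^{-2\pi nd}\eta^{-dK}$. The density bound and Jensen's inequality now give
\[
2^nL\;\ge\;\E\Bigl[\,\prod_{k=1}^n\varphi(W_k)\Bigr]\;\ge\;e^{-2\pi nd}\,\E\bigl[\eta^{-dK}\bigr]\;\ge\;e^{-2\pi nd}\,\eta^{-nd/3}.
\]
The claim follows because $2e^{2\pi}<e^7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $r=2N\rho$ we have $\eta^2=16N^2\varepsilon/(\beta nd)\le32N\varepsilon/(\beta d)$. By Lemmas~\ref{lem:partition} and~\ref{lem:count},
\[
2C\ge\log L\ge\frac{nd}{6}\Bigl(\log\frac{\beta d}{32N\varepsilon}-42\log e\Bigr)\ge\frac{nd}{6}\Bigl(\log\frac{\beta d}{N\varepsilon}-66\Bigr).
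\]
If the last bracket is negative there is nothing to prove. Otherwise use $n\ge N/2$.
\end{proof}

\section{Discussion and future work}

The lower bound reduces to a geometric statement: a cube cannot be cut into few rectangles on which the sum is nearly constant. Since the hard functions have condition number one, the argument says nothing about the dependence on the condition number, a question raised in~\cite{AK}. For quadratics with different Hessians, the minimiser is a matrix-weighted mean of the points $x_i$. It would be interesting to know whether exchanging the Hessians along with the points gives a stronger bound in that setting.

\appendix

\section{The constant in the hypothesis}\label{app:small}

Neither appendix is needed for Theorem~\ref{thm:main}. The construction in~\cite{AK} requires two points of the cube at distance more than $3N\rho$, that is, $\beta d/N^2\varepsilon>9$. We check that the asymptotic bound holds throughout this range. If $\beta d/N\varepsilon\ge2^{67}$, Theorem~\ref{thm:main} gives it. Otherwise both $N$ and $\beta d/N\varepsilon$ are bounded, and the claim is just $C=\Omega(d)$.

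For this, count outputs as in~\cite{TL}. Give all nodes the same uniformly random vertex of $[0,1]^d$, and fix the random bits so that the success probability is at least $2/3$. Two vertices with a common correct output differ in at most $4\rho^2<4d/9$ coordinates. By the symmetry of the binomial distribution and Hoeffding's inequality, each output is therefore correct for at most a fraction $p=\min\{1/2,e^{-d/162}\}$ of the vertices. Hence $4^Cp\ge2/3$, and $C=\Omega(d)$.

\section{Tightness}\label{app:upper}

Standard randomised rounding, as in Suresh et al.~\cite{Suresh}, matches Theorem~\ref{thm:main}. Let $\beta d/N\varepsilon\ge2$ and $m=\lceil(\beta d/N\varepsilon)^{1/2}\rceil$. Each node rounds each coordinate of $x_i$ to an adjacent multiple of $1/m$, independently and without bias, and sends the result. The coordinator outputs the mean $z$ of the rounded points. Each rounding has variance at most $1/(4m^2)$, so
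\[
\E\bigl[\norm{z-\bar x}^2\bigr]\le\frac{d}{4Nm^2}\le\frac{\rho^2}{4}.
\]
By Markov's inequality, \eqref{eq:mean} holds with probability at least $3/4$. The cost is $O(Nd\log(\beta d/N\varepsilon))$ bits in either model.

\end{document}
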